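# Minimax-Optimal Decentralized Federated Learning over Unreliable D2D Networks without Connectivity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized federated learning (DFL) over device-to-device (D2D) networks must cope with heterogeneous data, lost packets, and topologies that may never connect all clients. Wu *et al.* summarized these effects by the unreliable links-aware neighborhood discrepancy $\tau$ and stated a convergence bound whose error floor contains both $\tau$ and the gradient variance $\xi^2$. We determine the best guarantee that a bounded discrepancy allows. For $N$ clients with $\beta$-smooth nonconvex objectives and initial gap $\Delta$, adding a clipped consensus term to their update yields a squared gradient norm of order

$$\frac{\beta\Delta}{T}+\sqrt{\frac{\beta\Delta\xi^2}{NT}}+\tau$$

after $T$ rounds. This is the rate of centralized minibatch SGD plus $O(\tau)$. It holds on time-varying and possibly disconnected networks, involves no spectral gap, diameter, dimension or logarithm, and is minimax optimal up to a universal constant. We also show that the update has to change: exchanging gradients alone has a worst-case floor of order $(\beta\Delta)^{2/3}\tau^{1/3}$, so the earlier bound does not hold as stated.

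**Index Terms**—Decentralized federated learning, D2D networks, Unreliable links, Neighborhood discrepancy, Minimax rate.

## I. Introduction

As edge devices become able to train models locally, DFL offers a way for them to learn together without a server. Each client communicates over D2D links with a few neighbors, usually through a lightweight protocol that does not retransmit.

This setting raises several difficulties. Local data distributions differ, and only part of each message arrives. Moreover, some devices may stay out of reach for an arbitrarily long time. One such device makes the spectral gap of the network zero and its diameter infinite, even if all other clients communicate perfectly.

The first two difficulties have been studied extensively. Koloskova *et al.* [2] analyzed decentralized SGD on changing topologies. Le Bars *et al.* [3] refined the analysis through neighborhood heterogeneity, and Takezawa *et al.* [4] through the whole spectrum of the mixing matrix. All three nonconvex bounds contain a term $\beta\Delta/(\rho T)$, where $\rho$ is the spectral gap. The gap-free bound in [4] concerns identical convex objectives. Methods for lossy or random links [5]–[7] need mixing in expectation, recent gradient-tracking analyses [8], [9] need mixing over time windows, and tree-based methods [10], [11] pay for the diameter. The closest work to ours is that of Wu, Xu, Zeng, Li and Liu [1], whose main theorem assumes no connectivity and only bounds the neighborhood discrepancy. Their bound, however, has a floor $\xi^2$ even on a perfect complete graph, and its proof omits a cross term. To our knowledge, it has remained open what can be guaranteed from the discrepancy alone.

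This paper makes three contributions. (1) Under the assumptions of [1], we attain the centralized rate up to $O(\tau)$. The floor $\xi^2$ disappears, the noise term has linear speedup, and only the bias part of $\tau$ persists. The main tool is a Poincaré-type inequality that follows from bounded discrepancy without any spectral gap. (2) We prove a matching lower bound for all algorithms, and we find the exact order of the floor of the update in [1]. (3) We show that sampled topologies with two neighbors per client attain the floor guaranteed for any dense design.

## II. System Model

We first recall the model of [1] and then describe the additional transmission used by our method.

### A. Decentralized optimization with packet losses

The clients minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, starting from a common point $w_0$ with $f(w_0)-\inf f\le\Delta$. In round $t$, client $j$ draws an unbiased stochastic gradient $g_t^j=g_j(w_t^j)$ of $f_j$.

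Each coordinate sent from $j$ to $i$ arrives with probability $p_t^{ij}$, and $m_t^{ij}\in\{0,1\}^d$ records the arrivals. Given the past, all samples and mask entries are independent. The matrix $P_t=[p_t^{ij}]$ is symmetric, as it is under the fading model of [1], where $p_t^{ij}$ is a function of distance. The mixing matrix $\Theta_t=[\theta_t^{ij}]$ is symmetric and doubly stochastic. Both matrices may depend arbitrarily on the past. The update of [1] is

$$w_{t+1}^i=w_t^i-\gamma\sum_j\theta_t^{ij}\,m_t^{ij}\odot g_t^j.\tag{1}$$

### B. Transmission of local models

We add a consensus term with gain $\kappa$:

$$w_{t+1}^i=w_t^i-\gamma\sum_j\theta_t^{ij}\,m_t^{ij}\odot g_t^j+\kappa\sum_j\theta_t^{ij}q_t^{ij}.\tag{2}$$

We consider two choices of $q_t^{ij}$. Neither uses acknowledgments or knowledge of $P_t$.

*Linear rule.* Set $q_t^{ij}=m_t^{ij}\odot(w_t^j-w_t^i)$, which treats missing coordinates as in [6]. Client $j$ sends the single vector $\kappa w_t^j-\gamma g_t^j$, so the traffic equals that of (1).

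*Clipped rule.* Let $L_j=\sup_w\|\nabla f_j(w)\|\in[0,\infty]$ and $\ell_{ij}=4\max(L_i,L_j)/\beta$. Besides $g_t^j$, client $j$ sends $U_t^jw_t^j$. The $U_t^j$ are independent uniformly random orthogonal matrices, generated from seeds known to the neighbors. If the second message has mask $\tilde m_t^{ij}$ with $k$ ones, the receiver forms

$$q_t^{ij}=\operatorname{clip}\Big((U_t^j)^\top\big[\tilde m_t^{ij}\odot U_t^j(w_t^j-w_t^i)\big],\ \ell_{ij}\sqrt{k/d}\Big).\tag{3}$$

Here $\operatorname{clip}(\cdot,\ell)$ is the projection onto the ball of radius $\ell$, and nothing is clipped if $\ell_{ij}=\infty$. Clipped gossip was used against Byzantine clients in [12], and random rotation was used against packet loss in [13].

For a configuration $W=(w^1,\dots,w^N)$, let $\hat w\in\arg\min_w\sum_i\|w-w^i\|$ be a geometric median. We measure the local models and this global model together:

$$\mathcal E(W)=\max\Big\{\frac1N\sum_i\|\nabla f(w^i)\|^2,\ \|\nabla f(\hat w)\|^2\Big\}.$$

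The median replaces the arithmetic mean used in [1], because a few isolated clients can displace the mean. Our guarantees for (2) are not claimed for the mean.

## III. Convergence Analysis

In this section we state the convergence bound, its optimality, and the behavior of (1). The proofs are in the appendix. We write $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\|x\|_N^2=\frac1N\sum_i\|x_i\|^2$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $\beta$-Lipschitz.

**Assumption 2 (Bounded variance).** $\mathbb E\|g_i(w)-\nabla f_i(w)\|^2\le\xi^2$ for all $i$ and $w$.

**Assumption 3 (Bounded discrepancy [1]).** In every round and for every configuration $W$,

$$\frac1N\sum_i\mathbb E\Big\|\sum_j\Big(\theta_t^{ij}m_t^{ij}\odot g_j(w^j)-\frac1Ng_j(w^j)\Big)\Big\|^2\le\tau.\tag{4}$$

Let $A_t=[\theta_t^{ij}p_t^{ij}]$, and let $G(W)$ have rows $\nabla f_j(w^j)$. By Jensen's inequality, there is a *bias level* $\tau_0\le\tau$ such that

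$$\|(A_t-J)G(W)\|_N^2\le\tau_0\quad\text{for all }t,W.\tag{5}$$

**Remark 1.** Assumptions 2 and 3 are those of [1]. Assumption 1 is weaker than the per-sample smoothness required there. Condition (4) ranges over all configurations, so it is stronger than its analogue in [3], which concerns a common model but is accompanied by a spectral gap.

**Theorem 1.** *There is a universal constant $K\ge1$ with the following property. Let Assumptions 1–3 hold and let $\kappa=K\beta\gamma\le1/256$.*

*(a) With the clipped rule,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(W_t)\le\frac{8\Delta}{\gamma T}+\frac{4\beta\gamma\xi^2}{N}+C(\tau_0+\beta\gamma\tau).\tag{6}$$

*In particular, $\gamma=\min\{1/(256K\beta),\sqrt{N\Delta/(\beta\xi^2T)}\}$ gives*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(W_t)\le C\Big(\frac{\beta\Delta}T+\sqrt{\frac{\beta\Delta\xi^2}{NT}}+\tau\Big).\tag{7}$$

*(b) With the linear rule and $\gamma=\eta/\sqrt T$,*

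$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(W_t)\le\frac{8\Delta}{\eta\sqrt T}+\frac{4\beta\eta\xi^2}{N\sqrt T}+C(1+\beta^2\eta^2)\tau.$$

**Remark 2.** For (1) with $\gamma=\eta/\sqrt T$ and the mean model $\bar w_t$, [1, Theorem 1] states

$$\min_{t\le T}\|\nabla f(\bar w_t)\|^2\le\frac{2\Delta}{\eta(\sqrt T-\beta\eta)}+\frac{\sqrt T+\beta\eta}{\sqrt T-\beta\eta}\Big(\xi^2+(1+\beta^2\eta^2)\tau\Big).\tag{8}$$

Part (b) replaces the floor $\xi^2$ by a vanishing term at no extra traffic. Part (a) also removes the term $\beta^2\eta^2\tau$, which permits constant stepsizes and the rate $1/T$. With $\gamma=\eta/\sqrt T$, its floor is $C\tau_0$, to which neither sampling variance nor erasure variance contributes. The constants $K$ and $C$ given by our proof are large and have not been optimized.

For the lower bound, an *algorithm* is any randomized procedure in which each client draws one stochastic gradient per round and sends messages of any length over the links with $\theta_t^{ij}>0$. It may know the network and all the constants above.

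**Theorem 2.** *Let $N\ge2$, $T\ge1$, $\beta,\Delta>0$ and $\xi,\tau\ge0$. For every algorithm that outputs a configuration $W$ after $T$ rounds, there is an instance satisfying Assumptions 1–3, in a sufficiently large dimension, on which*

$$\frac1N\sum_i\mathbb E\|\nabla f(w^i)\|^2\ge c\min\Big\{\beta\Delta,\ \frac{\beta\Delta}T+\sqrt{\frac{\beta\Delta\xi^2}{NT}}+\tau\Big\}.$$

**Remark 3.** Since $\|\nabla f(w_0)\|^2\le2\beta\Delta$, Theorems 1 and 2 determine the minimax rate. The instances for $\beta\Delta/T$ and $\tau$ are noiseless. Hence (7) is also optimal under per-sample smoothness whenever $\tau\ge\xi^2/N$, because the other two terms then dominate the middle one. For smaller $\tau$ in that narrower class, we do not claim optimality.

**Theorem 3.** *Consider the update (1).*

*(a) Under Assumptions 1–3 and $\gamma\le1/\beta$,*

$$\min_{t<T}\mathbb E\|\nabla f(\bar w_t)\|^2\le\frac{2\Delta}{\gamma T}+\frac{2\beta\gamma\xi^2}N+4\tau+4(\beta\Delta)^{2/3}\tau^{1/3}.$$

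*(b) Let $0<\tau\le\beta\Delta/125$. There is an instance satisfying Assumptions 1–3, with $N=d=2$, $\xi=0$ and reliable links, such that for all stepsizes $\gamma_t\in[0,1/\beta]$, every point $w$ in the convex hull of all the iterates $w_t^i$ satisfies*

$$\|\nabla f(w)\|^2\ge\tfrac1{100}(\beta\Delta)^{2/3}\tau^{1/3}.$$

**Remark 4.** For $\xi=0$ and $\eta=1/\beta$, the right side of (8) tends to $2\tau$. Part (b) therefore contradicts (8) when $\beta\Delta\ge3000\tau$, and no change of constants repairs it. The recursion for the term $T_3$ in [1] drops the inner product between the current disagreement and the new aggregation error, which need not have mean zero. Part (b) covers the mean, the median and the local models alike, so the gain in Theorem 1 does not come from the choice of error measure.

## IV. Topology Learning

By (6), the floor depends on the topology only through $\tau_0$. Fixed sparse topologies are limited in this respect. With reliable links and at most $r$ nonzero weights per row,

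$$\Big(\frac1r-\frac1N\Big)\sup_w\|\nabla f(w)\|^2\le4\tau_0.\tag{9}$$

We therefore design a mean topology and sample sparse ones from it, in the spirit of [14]. As in the design step of [1], we use one more assumption.

**Assumption 4 (Bounded stochastic gradient).** $\mathbb E\|g_i(w)\|^2\le L^2$ for all $i$ and $w$.

Let $P_t=P$, and let $\bar\Theta$ be symmetric and nonnegative with row sums at most $\Lambda$, where $\Lambda\ge1$. Taking $\Lambda>1$ lets the weights compensate for losses. Increase the diagonal of $\bar\Theta/\Lambda$ until it is doubly stochastic. By Birkhoff's theorem, the result is the mean of a random permutation matrix $Q$. In each round draw a fresh $Q$ and set

$$\theta_t^{ij}=\tfrac\Lambda2(Q_{ij}+Q_{ji})\quad(i\ne j),\qquad\theta_t^{ii}=\bar\theta^{ii}.$$

Every client then has at most two neighbors per round.

**Theorem 4.** *Let Assumptions 1 and 4 hold, and let $\tau_0$ satisfy (5) for $A=\bar\Theta\odot P$. On the sampled topologies, the clipped rule with $\ell_{ij}=4L/\beta$, $\kappa=K\beta\gamma$ and a suitable $\gamma$ gives*

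$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(W_t)\le C\Big(\tau_0+\frac{\Lambda\beta\Delta}T+\Lambda L\sqrt{\frac{\beta\Delta}T}\Big).$$

**Remark 5.** One may take $\tau_0=L^2\|\bar\Theta\odot P-J\|_{\rm op}^2$. Minimizing this over $\bar\Theta$ is a convex problem that needs no sparsity constraint.

## V. Analytical Examples

We compare the bounds on two networks, both under Assumption 4.

First, suppose that in each round an arbitrary set of at most $\delta N$ clients is isolated, while the others average uniformly over reliable links. The root mean square aggregation error is at most $2L$ at an isolated client and at most $2\delta L$ elsewhere, so (4) holds with $\tau=8\delta L^2$. Theorem 1 gives the centralized rate plus $O(\delta L^2)$. If some client is isolated permanently, the nonconvex guarantees in [2]–[11] do not apply.

Second, fix such a matrix $\Theta$ with at least one isolated client and replace it by $(1-\rho)\Theta+\rho J$. The network is now connected with spectral gap $\rho$, and the same $\tau$ is valid. To reach an error $\epsilon\ge C\delta L^2$, the bounds in [2]–[4] require at least order $\beta\Delta/(\rho\epsilon)$ rounds. Theorem 1 requires $O(\beta\Delta/\epsilon+\beta\Delta\xi^2/(N\epsilon^2))$ rounds, uniformly in $\rho$. For errors below $\tau_0$ on connected networks, the connectivity-based results remain the appropriate ones.

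## VI. Conclusion

We have determined the minimax rate of nonconvex DFL under bounded unreliable links-aware neighborhood discrepancy. It is the centralized rate plus a term of order $\tau$, whether or not the network is connected. Gradient exchange alone can stall at order $(\beta\Delta)^{2/3}\tau^{1/3}$, and one clipped consensus term closes the gap. The sharp constant in front of $\tau$ remains open.

## Appendix

### A. Proof of Theorem 1

Dividing the objectives by $\beta$ and multiplying $\gamma$ by $\beta$, we assume $\beta=1$. Write $\operatorname{av}(s)=\frac1N\sum_js_j$. Products and inequalities between vectors indexed by clients are entrywise.

#### 1) A potential adapted to the objectives

Let $\mathcal V\subset\mathbb R^N$ be the closure of the set of vectors

$$\big(\langle u,\nabla f_j(a_j)-\nabla f_j(a_j')\rangle\big)_{j\le N},\qquad\|u\|=1,\quad a_j,a_j'\in\mathbb R^d.\tag{10}$$

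Swapping $a_j$ and $a_j'$ changes the sign of entry $j$, and moving $a_j$ to $a_j'$ shrinks it continuously to zero. Thus $\mathcal V$ is closed under multiplying entries by numbers in $[-1,1]$. Let $\mathcal P=\mathcal V\cap\mathbb R_+^N$. Every $s\in\mathcal P$ has $s_j\le2L_j$. Define

$$\phi(r)=\max\{\operatorname{av}(s):s\in\mathcal P,\ s\le r\mathbf 1\}=\sup_{s\in\mathcal P}\operatorname{av}(\min(s,r\mathbf 1)).$$

The second form shows that $\phi$ is nondecreasing and 1-Lipschitz, that $\phi(0)=0$, and that $\phi(r)/r$ is nonincreasing. Taking $u$ parallel to $\nabla f(w)-\nabla f(w')$ in (10) gives

$$\|\nabla f(w)-\nabla f(w')\|\le\phi(\|w-w'\|).\tag{11}$$

If $\phi\equiv0$, then $f$ is affine and bounded below, and there is nothing to prove. Otherwise $\phi>0$ on $(0,\infty)$. The function $\Phi(x)=\int_0^{\|x\|}\phi(r)\,dr$ is then convex and coercive, with gradient $\Psi(x)=\phi(\|x\|)x/\|x\|$ and $\Psi(0)=0$.

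**Lemma 1.** *The map $\Psi$ is 1-Lipschitz. Moreover, for $r=\|x\|\ge r'=\|x'\|$:*

*(a) $\|\Psi(x)-\Psi(x')\|\le\frac{\phi(r')}{r'}\|x-x'\|$ if $r'>0$;*

*(b) $\|\Psi(x)-\Psi(x')\|\le3\phi(\|x-x'\|)$;*

*(c) $\langle\Psi(x)-\Psi(x'),x-x'\rangle\ge\frac r{2\phi(r)}\|\Psi(x)-\Psi(x')\|^2$ if $r>0$.*

*Proof.* Put $a=\phi(r)$ and $a'=\phi(r')$, and let $\vartheta$ be one minus the cosine of the angle between $x$ and $x'$. Then

$$\begin{aligned}\|x-x'\|^2&=(r-r')^2+2rr'\vartheta,\\ \|\Psi(x)-\Psi(x')\|^2&=(a-a')^2+2aa'\vartheta,\\ \langle\Psi(x)-\Psi(x'),x-x'\rangle&=(a-a')(r-r')+(ar'+a'r)\vartheta.\end{aligned}$$

The inequality $ar'\le a'r$ gives (a) and (c), and (a) gives the Lipschitz property. For (b), use (a) if $r'\ge\|x-x'\|>0$. If $r'<\|x-x'\|$, then $r\le2\|x-x'\|$, so $a+a'\le3\phi(\|x-x'\|)$. ∎

#### 2) Consequences of bounded discrepancy

Fix a symmetric nonnegative matrix $A=[a_{ij}]$ that satisfies (5) and has row sums at most $\Lambda$, where $\Lambda\ge1$. Put $B=A-J$, so that $(As)_i=\operatorname{av}(s)+(Bs)_i$.

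**Lemma 2.** *If $s^1,\dots,s^n\in\mathcal V$ have disjoint supports, then $\sum_k\|Bs^k\|_N^2\le4\tau_0$.*

*Proof.* By approximation on the same supports, we may assume that each $s^k$ has the form (10), with direction $u_k$. Let $X^k$ have the corresponding rows $\nabla f_j(a_j)-\nabla f_j(a_j')$ on the support of $s^k$, and zero rows elsewhere. For any signs, $\sum_k\pm X^k=G(W)-G(W')$ for some configurations $W,W'$. Hence $\|\sum_k\pm BX^k\|_N^2\le4\tau_0$. Averaging over the signs gives $\sum_k\|BX^k\|_N^2\le4\tau_0$. Finally, $Bs^k=BX^ku_k$. ∎

The next lemma treats all scales at a total cost $O(\tau_0)$. Its selection of scales follows the usual discretization of quasi-concave functions [15].

**Lemma 3.** *Suppose $\phi(\rho_k)=2^k$ for all integers $k\le k_0$. There are $\psi^k\in\mathcal P$ with $\psi^k\le\rho_k\mathbf 1$ and $\operatorname{av}(\psi^k)\ge2^k/8$ such that, for any sets $S_k$ of clients,*

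$$\sum_{k\le k_0}\|B(\psi^k1_{S_k})\|_N^2\le9\tau_0.$$

*Proof.* The numbers $\omega_k=\rho_k/2^k\ge1$ are nondecreasing in $k$. Set $l_1=k_0$, and let $l_{n+1}$ be the largest $k<l_n$ with $\omega_k<\omega_{l_n}/2$. If there is none, set $l_{n+1}=-\infty$ and stop. This happens after finitely many steps.

For each finite $l_n$, choose $s^n\in\mathcal P$ with $s^n\le\rho_{l_n}\mathbf 1$ and $\operatorname{av}(s^n)=2^{l_n}$. Let $E_n=\{j:s_j^n>\rho_{l_n-1}\}$. By the definition of $\phi$, $\operatorname{av}(s^n1_{E_n^c})\le2^{l_n}/2$. For $m<n$, Markov's inequality gives

$$\frac{|E_m|}N\le\frac2{\omega_{l_m-1}}\le\frac2{\omega_{l_{m+1}}}\le\frac{2^{2-(n-m)}}{\omega_{l_n}}.$$

Thus $\bigcup_{m\le n-5}E_m$ contains a fraction at most $1/(4\omega_{l_n})$ of the clients and contributes at most $2^{l_n}/4$ to $\operatorname{av}(s^n)$. Let $\chi^n$ be the restriction of $s^n$ to $E_n\setminus\bigcup_{m\le n-5}E_m$. Then $\operatorname{av}(\chi^n)\ge2^{l_n}/4$, and the $\chi^n$ have disjoint supports within each residue class of $n$ modulo 5.

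For $l_{n+1}<k\le l_n$, put $\psi^k=2^{k-l_n-1}\chi^n$. Its average is at least $2^k/8$, and its entries are at most $2^{k-1}\omega_{l_n}\le\rho_k$. Summing a geometric series and applying Lemma 2 to each residue class,

$$\sum_k\|B(\psi^k1_{S_k})\|_N^2\le\frac13\sum_n\max_S\|B(\chi^n1_S)\|_N^2\le\frac{20}3\tau_0.\qquad∎$$

#### 3) A Poincaré-type inequality without a spectral gap

Fix $x_1,\dots,x_N\in\mathbb R^d$. Write $r_i=\|x_i\|$, $\phi_i=\phi(r_i)$, $y_i=\Psi(x_i)$, $r_{ij}=\max(r_i,r_j)$ and $H_{ij}=\phi(r_{ij})$. Let $\alpha_{ij}=\alpha_{ji}\in[0,1]$ satisfy

$$\alpha_{ij}\|x_i-x_j\|\ge\tfrac12\min\{\|x_i-x_j\|,\ 4\max(L_i,L_j)\}.\tag{12}$$

For $0<\varepsilon\le1/(128\Lambda)$, define

$$M_i=\sum_ja_{ij}\alpha_{ij}(x_j-x_i),\qquad V(x)=\frac1N\sum_i\Phi(x_i),\qquad D=\frac{64}\varepsilon\big[V(x)-V(x+\varepsilon M)\big].$$

Multiplication by a doubly stochastic matrix does not increase $V$, so $D\ge0$.

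**Lemma 4.** *Let $h_i\ge0$ and $s^i\in\mathcal P$ for each client $i$. Suppose that whenever $s_j^i>0$,*

$$0<h_i\le H_{ij}\le2\|y_i-y_j\|,\qquad\text{and either }\ s_j^i\le r_j\ \text{ or }\ \phi(s_j^i)\le h_i/128.\tag{13}$$

*If $(As^i)_i\ge\delta h_i-\zeta_i$ for all $i$, where $\delta\in(0,1]$ and $\zeta_i\ge0$, then $\|h\|_N\le(\|\zeta\|_N+\sqrt D)/\delta$.*

*Proof.* If $(As^i)_i>h_i$, scale $s^i$ down until equality holds. This preserves all the hypotheses. Put $\mu_{ij}=a_{ij}s_j^i/4$ and $e_{ij}=(x_j-x_i)/r_{ij}$, so that $\|e_{ij}\|\le2$. Terms with $s_j^i=0$ are omitted below. Define

$$M_i^1=\sum_j\mu_{ij}e_{ij},\qquad M_j^2=-\sum_i\mu_{ij}e_{ij},\qquad M^0=M-M^1-M^2.$$

We bound $V(x+3\varepsilon M^k)$ for $k=0,1,2$.

By (13), $s_j^i\le\min(r_{ij},2L_j)$. Since $\|x_i-x_j\|\le2r_{ij}$, (12) gives $(\mu_{ij}+\mu_{ji})/r_{ij}\le a_{ij}\alpha_{ij}$. So $M^0$ has the same form as $M$, with smaller nonnegative symmetric weights. As $3\varepsilon\Lambda\le1$, we get $V(x+3\varepsilon M^0)\le V(x)$.

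Next, $4\sum_j\mu_{ij}\le h_i$ gives $\|M_i^1\|^2\le4(\sum_j\mu_{ij})^2\le\sum_j\mu_{ij}H_{ij}$. By smoothness of $\Phi$,

$$\Phi(x_i+3\varepsilon M_i^1)\le\Phi(x_i)+3\varepsilon\sum_j\mu_{ij}\Big(\langle y_i,e_{ij}\rangle+\frac3{256}H_{ij}\Big).$$

Finally, $x_j+3\varepsilon M_j^2=x_j-\sum_i\frac{a_{ij}}\Lambda t_{ij}$, where $t_{ij}=\frac34\varepsilon\Lambda s_j^ie_{ij}$ has norm at most $\frac3{256}s_j^i$. We have

$$\|\Psi(x_j-t_{ij})-y_j\|\le\tfrac3{128}H_{ij}.$$

Indeed, if $s_j^i\le r_j$, both points have norm at least $r_j/2$ and Lemma 1(a) applies. In the other case of (13), Lemma 1(b) applies. Convexity gives $\Phi(x_j-t)\le\Phi(x_j)-\langle\Psi(x_j-t),t\rangle$, and $\sum_ia_{ij}/\Lambda\le1$. By Jensen's inequality,

$$\Phi(x_j+3\varepsilon M_j^2)\le\Phi(x_j)+3\varepsilon\sum_i\mu_{ij}\Big(-\langle y_j,e_{ij}\rangle+\frac{12}{256}H_{ij}\Big).$$

Lemma 1(c) and (13) give $\langle y_i-y_j,e_{ij}\rangle\le-H_{ij}/8$. Since $x+\varepsilon M$ is the average of the three configurations $x+3\varepsilon M^k$,

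$$V(x+\varepsilon M)\le V(x)-\frac\varepsilon{16N}\sum_{i,j}\mu_{ij}H_{ij}.$$

Therefore $D\ge\frac1N\sum_ih_i(As^i)_i\ge\delta\|h\|_N^2-\|h\|_N\|\zeta\|_N$. Solving this quadratic inequality proves the lemma. ∎

Now define

$$Y=\|y\|_N,\qquad\bar y=\operatorname{av}(y),\qquad R=\max\{\operatorname{av}(s):s\in\mathcal P,\ s_j\le r_j\text{ for all }j\}.$$

The following inequality replaces the spectral gap. Like the weak Poincaré inequalities of [16], it has an additive defect.

**Lemma 5.** *There is a universal constant $C_0\ge1$ such that $Y^2+R^2\le C_0(\|\bar y\|^2+D+\tau_0)$.*

*Proof.* Put $\sigma=\sqrt D+\sqrt{\tau_0}$. We may assume $Y>0$, since $R\le\max_i\phi_i$. We apply Lemma 4 three times, with $h_i=0$ and $s^i=0$ wherever they are not specified.

*Step 1: distant clients.* For $\phi_i>0$, define $k(i)$ by $2^{k(i)}\le\phi_i/128<2^{k(i)+1}$. Apply Lemma 3 with $k_0=\max_ik(i)$ and $S_k=\{j:r_j\le\rho_k\}$. Take $h_i=\phi_i$ and $s^i=\psi^{k(i)}1_{S_{k(i)}}$. If $s_j^i>0$, then $\phi_j$ and $\phi(s_j^i)$ are both at most $\phi_i/128$, so (13) holds.

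Outside $S_k$ we have $\psi_j^k\le r_j$, so $\operatorname{av}(\psi^k1_{S_k^c})\le R$. Consequently

$$(As^i)_i\ge\frac{\phi_i}{2048}-R-\Big(\sum_k\big(B(\psi^k1_{S_k})\big)_i^2\Big)^{1/2}.$$

Lemmas 3 and 4 yield $Y\le2048(R+3\sigma)$. We may assume $R>0$ from now on.

*Step 2: few clients are near the origin.* Let $S=\{i:\phi_i\le R/4\}$. Let $s$ attain $R$, and let $s'$ be its restriction to $\{j:\phi_j>R/2\}$. The discarded entries, if any, are bounded by the largest $r_j$ with $\phi_j\le R/2$. They therefore contribute at most $R/2$, and $\operatorname{av}(s')\ge R/2$.

For $i\in S$ take $h_i=R/2$ and $s^i=s'$. Then (13) holds, because $s_j'>0$ implies $\phi_j>R/2\ge2\phi_i$ and $s'_j\le r_j$. Lemma 4 with $\delta=1$ and $\zeta=|Bs'|$, together with Lemma 2, gives $R\sqrt{|S|/N}\le4\sigma$.

*Step 3: most of the others point in one direction.* Write $y_i=\phi_iv_i$ with unit vectors $v_i$. Since $R\le\max_i\phi_i$, there is $\rho$ with $\phi(\rho)=R/512$. Choose $s\in\mathcal P$ with $s\le\rho\mathbf 1$ and $\operatorname{av}(s)=R/512$. Put

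$$v_*=\frac{\operatorname{av}(sv)}{\operatorname{av}(s)},\qquad S'=\{i\notin S:\langle v_i,v_*\rangle\le1/2\},$$

and note that $\|v_*\|\le1$. For $i\in S'$ take $h_i=R/4$ and $s_j^i=s_j1\{\langle v_i,v_j\rangle\le3/4\}$. Whenever $s_j^i>0$, we have $\|y_i-y_j\|^2\ge\frac7{16}H_{ij}^2$ and $\phi(s_j^i)\le h_i/128$, so (13) holds. Since $1\{a\le\frac34\}\ge\frac12(\frac34-a)$ on $[-1,1]$, every $i\in S'$ satisfies

$$(As^i)_i\ge\tfrac12\operatorname{av}(s)\big(\tfrac34-\langle v_i,v_*\rangle\big)-\zeta_i\ge\frac{h_i}{1024}-\zeta_i,$$

where $\zeta_i=\frac12\big(|(Bs)_i|+\|(B(sv))_i\|\big)$.

Nesterov's theorem [17] states that $\sum_{j,k}Z_{jk}\langle v_j,v_k\rangle\le\frac\pi2\max_{a\in\{\pm1\}^N}a^\top Za$ for positive semidefinite $Z$ and unit vectors $v_j$. Apply it to $Z=\frac1N\operatorname{diag}(s)B^\top B\operatorname{diag}(s)$. By Lemma 2, $\|B(sv)\|_N^2\le2\pi\tau_0$, and so $\|\zeta\|_N\le3\sqrt{\tau_0}$. Lemma 4 gives $R\sqrt{|S'|/N}\le12288\,\sigma$.

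*Step 4: conclusion.* Let $\mu=|S\cup S'|/N$. We have shown that $Y\le C_1(R+\sigma)$ and $R\sqrt\mu\le C_1\sigma$ for a universal $C_1\ge1$. If $R\le2C_1\sigma$, we are done. Otherwise $\mu\le1/4$ and $Y\le2C_1R$. Every $i\notin S\cup S'$ has $\langle y_i,v_*\rangle\ge R/8$. By the Cauchy–Schwarz inequality,

$$\|\bar y\|\ge\langle\bar y,v_*\rangle\ge\frac{3R}{32}-\sqrt\mu\,Y\ge\frac{3R}{32}-2C_1^2\sigma.$$

Thus $R$, and hence $Y$, is at most $C(\|\bar y\|+\sigma)$. ∎

#### 4) Descent

Set $\lambda=\sqrt{40C_0}$, $K=16\lambda$ and $\bar g_t=\frac1N\sum_jg_t^j$. Let $\mathbb E_t$ denote expectation given the past.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\kappa=K\gamma\le1/(256\Lambda)$, and suppose that*

$$w_{t+1}^i=w_t^i-\gamma(\bar g_t+b_t^i)+\kappa\Big(\sum_ja_{ij}\alpha_{ij}(w_t^j-w_t^i)+n_t^i\Big).$$

*Here $A$ and $\alpha$ are determined by the past, $A$ is as in part 2), and $\alpha$ satisfies (12) for $W_t$. Suppose also that $\|\mathbb E_tb_t\|_N^2\le\tau_0$, $\mathbb E_t\|b_t\|_N^2\le\tau$ and $\mathbb E_tn_t=0$. With $\nu_t=\mathbb E_t\|n_t\|_N^2$,*

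$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(W_t)\le\frac{8\Delta}{\gamma T}+\frac{4\gamma\xi^2}N+C\Big(\tau_0+\gamma\tau+\frac\gamma T\sum_{t<T}\mathbb E\nu_t\Big).$$

*Proof.* In the spirit of the Moreau-envelope analysis of [18], we use the Lyapunov function

$$\mathcal L(W)=\min_z\Big\{f(z)+\frac\lambda N\sum_i\Phi(w^i-z)\Big\}.$$

The minimum exists by coercivity. Also $\mathcal L\ge\inf f$ and $\mathcal L(W_0)\le f(w_0)$. Condition on the past, and let $z$ attain $\mathcal L(W_t)$. Use the notation of part 3) with $x_i=w_t^i-z$ and $\varepsilon=2\kappa$. Optimality of $z$ gives $\nabla f(z)=\lambda\bar y$.

We bound $\mathcal L(W_{t+1})$ using the point $z^+=z-\gamma\bar g_t$. Taking $a_j=w_t^j$ and $a_j'=z$ in (10) shows that $\|\mathbb E_t\bar g_t-\nabla f(z)\|\le R$. Since $\gamma\le1$, smoothness gives

$$\mathbb E_tf(z^+)\le f(z)-\frac\gamma2\|\nabla f(z)\|^2+\frac\gamma2R^2+\frac{\gamma^2\xi^2}{2N}.\tag{14}$$

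The new offsets $x_i^+=w_{t+1}^i-z^+$ satisfy

$$x^+=\tfrac12(x+\varepsilon M)+\tfrac12(x-2\gamma b_t+2\kappa n_t).$$

By convexity, the definition of $D$, and smoothness of $\Phi$,

$$\mathbb E_tV(x^+)\le V(x)-\frac{\kappa D}{64}+\gamma Y\sqrt{\tau_0}+2\gamma^2\tau+2\kappa^2\nu_t.\tag{15}$$

Next we relate $\mathcal E$ to $z$. By (11), $\|\nabla f(w_t^i)-\nabla f(z)\|\le\phi_i$. For the median we use its standard stability argument [19]. Let $r_*$ be the $\lceil3N/4\rceil$-th smallest $r_i$. At least $N/4$ clients have $r_i\ge r_*$, so $\phi(r_*)\le2Y$. If $\varrho=\|\hat w_t-z\|$ exceeded $3r_*$, we would have

$$\frac1N\sum_i\big(\|w_t^i-\hat w_t\|-r_i\big)\ge\tfrac34(\varrho-2r_*)-\tfrac14\varrho>0,$$

contradicting the definition of $\hat w_t$. Hence $\|\nabla f(\hat w_t)-\nabla f(z)\|\le\phi(3r_*)\le6Y$, and

$$\mathcal E(W_t)\le2\|\nabla f(z)\|^2+72Y^2.\tag{16}$$

Combining (14)–(16) with $\lambda Y\sqrt{\tau_0}\le(Y^2+\lambda^2\tau_0)/2$ gives

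$$\begin{aligned}\mathbb E_t\mathcal L(W_{t+1})-\mathcal L(W_t)+\frac\gamma8\mathcal E(W_t)\le{}&\gamma\Big[10(Y^2+R^2)-\frac{\lambda^2}4\big(\|\bar y\|^2+D\big)\Big]\\&+\frac{\gamma\lambda^2\tau_0}2+\frac{\gamma^2\xi^2}{2N}+2\lambda\gamma^2(\tau+K^2\nu_t).\end{aligned}$$

Since $\lambda^2/4=10C_0$, Lemma 5 bounds the bracket by $10C_0\tau_0$. Take expectations, sum over $t$, and divide by $\gamma T/8$. ∎

The update (2) has this form with $A=A_t$, $\Lambda=1$ and $b_t^i=\sum_j\theta_t^{ij}m_t^{ij}\odot g_t^j-\bar g_t$. The conditions on $b_t$ are (4) and (5). It remains to identify $\alpha$ and bound $\nu_t$ for each rule.

#### 5) The clipped rule

**Lemma 6.** *Let $q$ be given by (3), with $x=w_t^j-w_t^i$, success probability $p$ and radius $\ell<\infty$. Then $\mathbb E_tq=p\alpha x$, where $\alpha\in[0,1]$ depends only on $(\|x\|,\ell,p,d)$, and*

$$\alpha\|x\|\ge\tfrac12\min(\|x\|,\ell),\qquad\mathbb E_t\|q-\mathbb E_tq\|^2\le4p(1-p)\ell^2.$$

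*Proof.* We may assume $x\ne0$ and $p>0$. We have $q=\operatorname{clip}(\Pi x,\ell\sqrt{k/d})$, where $k$ is binomial with mean $pd$ and, given $k$, $\Pi$ is a uniformly random projection of rank $k$. By orthogonal invariance, $\mathbb E_tq=p\alpha x$ with the stated dependence.

For $k\ge1$, write $\|\Pi x\|=\|x\|\sqrt{k/d}\,X$. The moments of the uniform law on the sphere give $\mathbb E[X^2\mid k]=1$ and $\mathbb E[X^4\mid k]=\frac{(k+2)d}{k(d+2)}\le3$. Moreover,

$$\langle q,x\rangle=\frac kd\|x\|\min(\|x\|X^2,\ \ell X).$$

This gives $\alpha\le1$. The lower bound on $\alpha$ follows from $\min(X^2,X)\ge X^2-X^4/6$.

The variance is at most $\mathbb E_t\|q\|^2\le p\ell^2$. For a second bound, let $q_0=\operatorname{clip}(x,\ell)$ and $a=\|\Pi x\|/\|x\|$. The vectors $q$ and $\Pi q_0$ are nonnegative multiples of $\Pi x$, with lengths $\min(a\|x\|,\ell\sqrt{k/d})$ and $\min(a\|x\|,\ell a)$. Hence

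$$\|q-q_0\|^2\le\ell^2\big[(\sqrt{k/d}-a)^2+1-a^2\big]\le\ell^2\big[(1-k/d)+2(1-a^2)\big].$$

The right side has mean $3(1-p)\ell^2$. Finally, $\min\{p,3(1-p)\}\le4p(1-p)$. ∎

If $\ell_{ij}=\infty$, then $\alpha_{ij}=1$. In all cases $\alpha$ is symmetric and satisfies (12).

In (4), condition on the samples and keep only the variance of the masks. Then use $\mathbb E\|g_j(w^j)\|^2\ge\|\nabla f_j(w^j)\|^2$ and take the supremum over each $w^j$ separately. With the convention $0\cdot\infty=0$, this gives

$$\frac1N\sum_{i,j}(\theta_t^{ij})^2p_t^{ij}(1-p_t^{ij})L_j^2\le\tau.$$

In particular, a link with $\ell_{ij}=\infty$ has $\theta_t^{ij}=0$ or $p_t^{ij}\in\{0,1\}$, and it contributes no variance. For fixed $i$, the $q_t^{ij}$ are conditionally independent. Lemma 6, the bound $\ell_{ij}^2\le16(L_i^2+L_j^2)$ and symmetry now give $\nu_t\le128\tau$. Proposition 1 proves (6), and substituting the stepsize gives (7).

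#### 6) The linear rule

Here $\alpha_{ij}=1$ and $\nu_t\le\Gamma_t:=\frac1N\sum_{i,j}a_{ij}\|w_t^i-w_t^j\|^2$. Let

$$x_t^i=w_t^i-w_0+\gamma\sum_{s<t}\bar g_s,\qquad\Omega_t=\mathbb E\|x_t\|_N^2.$$

Then $x_{t+1}=x_t+\kappa(M+n_t)-\gamma b_t$. Symmetry gives $\frac2N\sum_i\langle x_t^i,M_i\rangle=-\Gamma_t$, and Jensen's inequality gives $\|M\|_N^2\le\Gamma_t$. Therefore

$$\mathbb E\|x_t+\kappa(M+n_t)\|_N^2\le\Omega_t-\tfrac\kappa2\mathbb E\Gamma_t.$$

By Minkowski's inequality, $\sqrt{\Omega_{t+1}}\le(\Omega_t-\frac\kappa2\mathbb E\Gamma_t)^{1/2}+\gamma\sqrt\tau$. Since $\Omega_0=0$, we obtain $\Omega_t\le t^2\gamma^2\tau$, and then

$$\Omega_{t+1}\le\Omega_t-\tfrac\kappa2\mathbb E\Gamma_t+(2t+1)\gamma^2\tau.$$

Summing gives $\frac\gamma T\sum_{t<T}\mathbb E\nu_t\le2\gamma^2T\tau/K$. Proposition 1 proves part (b). ∎

### B. Proof of Theorem 2

It suffices to prove the bound for each of the three terms, truncated at $\beta\Delta$.

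We use two results of Arjevani *et al.* [20], which build on [21]. Let $\epsilon\le c\sqrt{\beta\Delta}$. For randomly rotated copies of suitable $\beta$-smooth functions with gap at most $\Delta$, any randomized algorithm that finds $w$ with $\mathbb E\|\nabla f(w)\|\le\epsilon$ needs:

- at least $c\beta\Delta\xi^2/\epsilon^4$ calls to a suitable unbiased oracle with variance at most $\xi^2$ [20, Theorem 3];
- at least $c\beta\Delta/\epsilon^2$ rounds of $N$ simultaneous exact gradient queries [20, Section 4, with progress probability one].

Give every client this function, and take $\Theta_t=J$ with reliable links, so that the left side of (4) is zero. A DFL algorithm makes $NT$ calls in $T$ rounds. Applying the two results to the output of a uniformly random client yields the first two terms.

For the last term, take $d=1$, $w_0=0$, $\Theta_t=I$ and exact gradients. Put $\epsilon^2=\min(\tau,\beta\Delta)$, and define $\psi_\pm$ by $\psi_\pm'(w)=\operatorname{clip}(\beta w\mp\epsilon,\epsilon)$. Draw one uniform sign. Give $\psi_\pm$ to $\lceil N/2\rceil$ clients and the zero function to the rest.

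The gap is at most $\epsilon^2/(2\beta)\le\Delta$. The left side of (4) is the empirical variance of numbers in $[-\epsilon,\epsilon]$, so it is at most $\tau$. At least $N/3$ clients hold the zero function, and their outputs are independent of the sign. For every $w$, one of the two signs gives $|f'(w)|\ge\epsilon/2$. The expected error is therefore at least $\epsilon^2/24$. ∎

### C. Proof of Theorem 3

*Part (a).* This is the usual drift argument for local SGD [2]. With $b_t$ as above, (1) reads $w_{t+1}^i=w_t^i-\gamma(\bar g_t+b_t^i)$. Minkowski's inequality gives $\frac1N\sum_i\mathbb E\|w_t^i-\bar w_t\|^2\le\gamma^2t^2\tau$.

The mean model moves along $\bar g_t+\operatorname{av}(b_t)$. The conditional variance of this direction is at most $2\xi^2/N+2\tau$. Its conditional mean differs from $\nabla f(\bar w_t)$ by a vector with second moment at most $2\beta^2\gamma^2t^2\tau+2\tau$. Summing the descent inequality as in (14), we get for every $1\le S\le T$

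$$\frac1S\sum_{t<S}\mathbb E\|\nabla f(\bar w_t)\|^2\le\frac{2\Delta}{\gamma S}+\frac{2\beta\gamma\xi^2}N+4\tau+2\beta^2\gamma^2(S-1)^2\tau.$$

Take $S=\min\{T,\lceil\gamma^{-1}(\Delta/(\beta^2\tau))^{1/3}\rceil\}$, with $S=T$ if $\tau=0$.

*Part (b).* Put

$$\epsilon=\tfrac15(\beta\Delta\sqrt\tau)^{1/3}\ge\sqrt\tau,\qquad\ell=\frac{5\epsilon}\beta,\qquad n=\Big\lceil\frac\epsilon{\sqrt\tau}\Big\rceil+1,\qquad U=2\pi\ell n.$$

Let $\chi(s)=\sin^2(\min\{|s|,\pi/2\})$. Define $\omega$ and $h$ by $\omega(0)=h(0)=0$ and

$$\omega'(s)=2\operatorname{clip}(s,1),\qquad h'(u)=-\epsilon\min\{1,(1-(u-U)/\ell)_+\}.$$

Start at the origin and set

$$f(u,v)=h(u)+\epsilon\ell\big[\sin(u/\ell)\chi(v/\ell)+\omega(v/\ell)\big],\qquad f_{1,2}=f\mp10\epsilon v.$$

We first check the assumptions. The gradient of $f$ is continuous, with $|\partial_uf|\le2\epsilon$ and $|\partial_vf|\le3\epsilon$. Off finitely many lines, $|\partial_{uu}f|$, $|\partial_{uv}f|$ and $|\partial_{vv}f|$ are at most $2\epsilon/\ell$, $\epsilon/\ell$ and $4\epsilon/\ell$, respectively. So $f_1$ and $f_2$ are $\beta$-smooth. Since $n\le3\epsilon/\sqrt\tau$,

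$$f(0)-\inf f\le\epsilon\ell\big(2\pi n+\tfrac32\big)\le\frac{105\,\epsilon^3}{\beta\sqrt\tau}\le\Delta.$$

Take $\Theta_t=J+\delta(I-J)$ with $\delta=\sqrt\tau/(14\epsilon)$. The left side of (4) equals $\frac{\delta^2}4\|\nabla f_1(w^1)-\nabla f_2(w^2)\|^2\le(14\epsilon\delta)^2=\tau$.

Next, $\|\nabla f\|\ge\epsilon/2$ on the half-plane $u\le U$. Indeed, if $|v|\le\pi\ell/4$, then $\chi\le1/2$ and $|\partial_uf|\ge\epsilon/2$. Otherwise $|\partial_vf|\ge(\pi/2-1)\epsilon$. It remains to show that the iterates never leave this half-plane.

Since $f$ is even in $v$, the iterates have the form $w_t^{1,2}=(u_t,\pm v_t)$, with

$$u_{t+1}=u_t-\gamma_t\partial_uf(u_t,v_t),\qquad v_{t+1}=v_t+\gamma_t\delta\big(10\epsilon-\partial_vf(u_t,v_t)\big).$$

With $s_t=\sum_{k<t}\gamma_k$, this gives $u_t\le2\epsilon s_t$ and $v_t\ge s_t\sqrt\tau/2$. Suppose that $u_t\le U$. If $v_t<\pi\ell/2$, then $s_t<\pi\ell/\sqrt\tau$, and so $u_{t+1}\le2\epsilon(s_t+1/\beta)\le U$. If $v_t\ge\pi\ell/2$, then $\chi=1$ and

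$$u_{t+1}-u_t=\gamma_t\epsilon\Big(1-\cos\frac{U-u_t}\ell\Big)\le\frac{\gamma_t\epsilon}\ell(U-u_t)\le U-u_t.$$

By induction, the iterates and their convex hull lie in the half-plane, where $\|\nabla f\|^2\ge\epsilon^2/4=(\beta\Delta)^{2/3}\tau^{1/3}/100$. ∎

### D. Proof of (9) and Theorem 4

In the setting of (9), each column of $B=\Theta-J$ has squared Euclidean norm at least $1/r-1/N$. Lemma 2 with singleton supports gives

$$\Big(\frac1r-\frac1N\Big)\frac1N\sum_j\|\nabla f_j(w)-\nabla f_j(w')\|^2\le4\tau_0.$$

Now (9) follows from Jensen's inequality and $\inf_{w'}\|\nabla f(w')\|=0$, which holds because $f$ is smooth and bounded below.

For Theorem 4, normalize $\beta=1$ and include the draw of $\Theta_t$ in $\mathbb E_t$. We have $\mathbb E_t\Theta_t=\bar\Theta$ and $L_j\le L$. By Lemma 6, the update has the form of Proposition 1 with $A=\bar\Theta\odot P$ and $\mathbb E_tb_t=(A-J)G(W_t)$.

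The rows of $\Theta_t$ sum to at most $2\Lambda$, so $\mathbb E_t\|b_t\|_N^2\le9\Lambda^2L^2$. Since $\|q_t^{ij}\|\le4L$, we also have $\nu_t\le64\Lambda^2L^2$. Assumption 2 holds with $\xi=L$. Proposition 1 therefore bounds the error by $8\Delta/(\gamma T)+C(\tau_0+\gamma\Lambda^2L^2)$. Choosing

$$\gamma=\min\Big\{\frac1{256K\Lambda},\ \frac1{\Lambda L}\sqrt{\frac\Delta T}\Big\}$$

completes the proof. ∎
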